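# Density Deconvolution Using Bernstein Polynomials: A Counterexample for Normal Errors and a Short Proof for Ordinary Smooth Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan (2021) states that the Bernstein maximum likelihood deconvolution estimator has mean integrated squared error $O(n^{-1+5/k}\log n)$. Here the target density on $[0,1]$ has Bernstein approximations of degree $m$ with $\chi^2$-error $O(m^{-k})$, $k>5$, the degree is of order $n^{1/k}$, and generalized normal errors are allowed. In this generality the statement is false. With normal errors and this degree, the integrated squared error tends to infinity almost surely for every square-integrable target. We give a short proof of a corrected theorem, for bounded error densities whose characteristic function has modulus at least $c|t|^{-\nu}$ for large $|t|$. Under the same assumptions on the target and the degree, the rate is then $O\{n^{-1+(2\nu+1/2)/k}(\log n)^{2\nu+3/2}\}$, almost surely and in mean. This improves on the stated rate when $\nu<9/4$, and in particular for Laplace errors.

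*Key words and phrases:* Bernstein polynomial model, beta mixture, deconvolution, inconsistency, maximum likelihood, rate of convergence.

## 1. Introduction

Many quantities can be recorded only with measurement error. In the additive model one observes $y_j=x_j+\varepsilon_j$, $j=1,\dots,n$. The $x_j$ have an unknown density $f$, the $\varepsilon_j$ have a known density $g$, and all these variables are independent. We consider the estimation of $f$ when it is supported in $[0,1]$.

The standard estimator combines kernel smoothing with Fourier inversion (Stefanski and Carroll (1990)). Over classes of finite smoothness, the optimal rates are polynomial for ordinary smooth errors and logarithmic for normal errors (Carroll and Hall (1988); Fan (1991)). Meister (2007) treats compactly supported targets. Kim and Sen (2026) obtain a polynomial rate with normal errors by imposing further structure on the target.

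Guan (2021) estimates $f$ by maximizing the likelihood over mixtures of $m+1$ fixed beta densities. His main result, Theorem 4 of that paper, states that for $m\asymp n^{1/k}$ the estimator $\hat f_m$ satisfies

$$
\mathrm E\|\hat f_m-f\|_2^2=O(n^{-1+5/k}\log n). \tag{1}
$$

The target is assumed to satisfy (A.1) below with $k>5$. The error density is assumed to be positive, nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$, which includes the generalized normal family. The proof also uses (A.2) and takes $f$ smooth and bounded away from zero. We take this formulation from the published abstract and the proofs in the supplementary material; the full main text was not available to us.

**The theorem cannot be proved at full strength, because (1) is false under these hypotheses.** The uniform target with normal errors satisfies all of them, and its risk tends to infinity. Moreover, with normal errors no other choice of degree, and no other estimator, achieves (1) for all admissible targets.

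We therefore change the hypothesis on $g$ and prove a rate for bounded, ordinary smooth error densities of any order $\nu$. For $\nu<9/4$ this gives (1), with only (A.1) assumed of $f$. The proof has three short steps:

1. A Bernstein density of degree $m\le n$ is within $1/n$ of a polynomial of degree $O(\sqrt{m\log n})$.
2. Convexity of the model and a finite union bound then control the fitted density of the observations.
3. A derivative bound for polynomials undoes the convolution.

No information matrices, likelihood expansions, laws of the iterated logarithm or chaining arguments are needed. We know of no earlier valid proof of (1) for these errors.

Several of the ideas are borrowed. The counterexample adapts the zero-counting argument by which Polyanskiy and Wu (2020), building on Lindsay (1983), bound the number of atoms of the unrestricted maximum likelihood estimator. We combine it with the variation diminishing property of the Bernstein basis (Karlin (1968)). The result for arbitrary estimators combines Le Cam's two-point method with a standard category argument.

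Step 1 is an analogue of the approximation of monomials by Newman and Rivlin (1976). The use of about $\sqrt m$ parameters for Bernstein mixtures also appears in Kruijer and van der Vaart (2008). Step 2 uses the midpoint comparison of van de Geer (1996), with upper brackets as in Wong and Shen (1995). Baraud and Birgé (2018) explain why maximum likelihood on a convex model tolerates misspecification in Hellinger distance. Step 3 is a transfer of error bounds from a mixture to its mixing density, of the kind studied by Yatracos (2019).

Section 2 states the results and Section 3 discusses their scope. All proofs are in the Appendix.

## 2. Main Results

### 2.1 The model and the assumptions

Functions on $[0,1]$ are extended by zero unless stated otherwise. Write $\psi=f*g$ and $\mathcal Fh(t)=\int e^{\mathrm itx}h(x)\,dx$. Let $\mathbb S_m$ be the set of probability vectors $p=(p_0,\dots,p_m)$, and put

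$$
\beta_{mi}(x)=(m+1)\binom mi x^i(1-x)^{m-i},\qquad
f_m(x;p)=\sum_{i=0}^m p_i\beta_{mi}(x),\qquad
\psi_m(\cdot\,;p)=f_m(\cdot\,;p)*g .
$$

The log-likelihood is $\ell(p)=\sum_{j=1}^n\log\psi_m(y_j;p)$. Almost surely $\psi(y_j)>0$ for all $j$. Since every $f_m(\cdot\,;p)$ is positive on $(0,1)$, the function $\ell$ is then finite and continuous on $\mathbb S_m$. Let $\hat p$ be any measurable maximizer, and set $\hat f_m=f_m(\cdot\,;\hat p)$ and $\hat\psi_m=\hat f_m*g$.

Let $\chi^2(h\|f)=\int(h-f)^2/f$, with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Guan's two approximation assumptions require vectors $p^*=p^*(m)\in\mathbb S_m$ such that, as $m\to\infty$,

**(A.1)** $\quad\chi^2\{f_m(\cdot\,;p^*)\|f\}=O(m^{-k})$;

**(A.2)** $\quad\sup_{0<x<1}|f_m(x;p^*)-f(x)|/f(x)=O(m^{-k/2})$.

The second implies the first. For a positive function $f\in C^k[0,1]$, Lorentz (1963) constructs polynomials of degree $m$, with nonnegative Bernstein coefficients, that are uniformly within $O(m^{-k/2})$ of $f$. Normalizing them shows that every positive density in $C^k[0,1]$ satisfies both assumptions. We use this fact only to interpret Theorem 2.

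### 2.2 Normal and other smooth errors

**Theorem 1.** *Let $g$ be the $N(0,\sigma^2)$ density and put $M=1+\sigma+\max_j|y_j|$. For every sample and every $m\ge1$, any maximizer $\hat p$ has at most $164M^2/\sigma^2$ nonzero coordinates, and*

$$
\|\hat f_m\|_2^2\ge\frac{\sigma^2\sqrt m}{600M^2}. \tag{2}
$$

*Consequently, if $f\in L^2[0,1]$ and $m/(\log n)^2\to\infty$, then $\|\hat f_m-f\|_2^2\to\infty$ almost surely, and its expectation also tends to infinity.*

The uniform density equals $f_m(\cdot\,;p^*)$ with $p_i^*=1/(m+1)$. It is smooth, positive, and satisfies (A.1) and (A.2) for every $k$. Theorem 1 with $m\asymp n^{1/k}$ therefore disproves (1).

**Remark 1.** The proof of Guan's Theorem 4 breaks down just after its display (S0.23). It needs a positive lower bound for $H^2$ on the unit sphere of $\mathbb R^{m+1}$, where $H$ is a linear functional. But a linear functional vanishes somewhere on that sphere when $m\ge1$. The point identified there as the minimizer of $H^2$ is a maximizer.

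The next result shows that a data-driven degree cannot restore the theorem.

**Theorem 2.** *Suppose that $g\in C^\infty(\mathbb R)$ and that all its derivatives are integrable. Fix an integer $k\ge1$, a number $a>0$, and any sequence of estimators $\tilde f_n$ with values in $L^2[0,1]$. Then there is a density $f\in C^k[0,1]$ with $\min f>0$ under which $n^a\|\tilde f_n-f\|_2$ is not bounded in probability.*

### 2.3 Ordinary smooth errors

We replace the shape condition on $g$ by the following assumption, in which $\nu>0$.

**(G)** The density $g$ is bounded, and there are $c,T>0$ such that $|\mathcal Fg(t)|\ge c|t|^{-\nu}$ for $|t|\ge T$.

Zeros of $\mathcal Fg$ in $(-T,T)$ are allowed, and no moments are required.

**Theorem 3.** *Suppose that $f$ is bounded and that (G) holds. Let $n\ge2$, $1\le m\le n$ and $p^*\in\mathbb S_m$. With probability at least $1-n^{-3}$,*

$$
\|\hat f_m-f\|_2^2\le C(m\log n)^{2\nu}\left[\chi^2\{f_m(\cdot\,;p^*)\|f\}+\frac{\sqrt m\,(\log n)^{3/2}}{n}\right], \tag{3}
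$$

*where $C$ depends only on $g$, $\nu$ and $\|f\|_\infty$.*

**Corollary 1.** *Suppose that (A.1) holds with $k>4$, that (G) holds, and that $m\asymp n^{1/k}$. Then*

$$
\|\hat f_m-f\|_2^2=O\{n^{-1+(2\nu+1/2)/k}(\log n)^{2\nu+3/2}\} \tag{4}
$$

*almost surely and in mean. If $\nu<9/4$, this is $o(n^{-1+5/k})$, so (1) holds.*

For Laplace errors with scale $\sigma$ we have $\mathcal Fg(t)=(1+\sigma^2t^2)^{-1}$. Thus $\nu=2$, and the rate is $n^{-1+9/(2k)}(\log n)^{11/2}$.

## 3. Concluding Remarks

Consider the generalized normal densities $g(x)\propto\exp(-|x/\sigma|^\gamma)$, $\gamma>0$. Pólya (1923) proved that

$$
\lim_{t\to\infty}t^{\gamma+1}\int_0^\infty e^{-x^\gamma}\cos(tx)\,dx=\Gamma(\gamma+1)\sin(\pi\gamma/2).
$$

Hence (G) holds with $\nu=\gamma+1$ unless $\gamma$ is an even integer. There are three cases.

- If $0<\gamma<5/4$, the rate (1) is true, and (4) improves it.
- If $\gamma$ is an even integer, Theorem 2 applies. No estimator attains a given polynomial rate at every target satisfying (A.1).
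- For all other $\gamma$, (4) holds with $\nu=\gamma+1$. We do not decide whether (1) holds in this case.

We do not claim that (4) is optimal. By a union bound, (3) holds for all $m\le n$ simultaneously with probability at least $1-n^{-2}$, so it can be evaluated at a data-driven degree. We have not analyzed which degree Guan's change-point rule selects. The divergence in Theorem 1 is asymptotic and does not conflict with his simulations, in which $m\le100$.

## Appendix

### Proof of Theorem 1

Let $S=\{i:\hat p_i>0\}$, and define the entire function

$$
D(z)=\frac1n\sum_{j=1}^n\frac{g(y_j-z)}{\hat\psi_m(y_j)} .
$$

Let $e_i$ be the $i$th coordinate vector. For $i\in S$, the vector $(1-t)\hat p+te_i$ lies in $\mathbb S_m$ for all small $t$ of either sign. Differentiating $\ell$ along this line at $t=0$ gives

$$
\int_0^1\beta_{mi}(x)\{D(x)-1\}\,dx=0,\qquad i\in S. \tag{5}
$$

*The function $D-1$ has at least $|S|$ zeros in $(0,1)$.* It is not identically zero, because $D(x)\to0$ as $x\to\infty$. So it has finitely many zeros in $(0,1)$. Suppose that it changes sign at exactly $l<|S|$ of them. Choose a nontrivial linear combination $P$ of $l+1$ of the functions $\beta_{mi}$, $i\in S$, that vanishes at these $l$ points.

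Now $P(x)/(1-x)^m$ is a nonzero polynomial in $x/(1-x)$ with at most $l+1$ terms. By Descartes' rule of signs, it has at most $l$ positive zeros, counted with multiplicity. The prescribed zeros of $P$ are therefore simple, and there are no others in $(0,1)$. So $P(D-1)$ has constant sign and is not identically zero. This contradicts (5).

*The function $D-1$ has at most $164M^2/\sigma^2$ zeros in $(0,1)$.* Since $S$ is nonempty, there is $\xi\in(0,1)$ with $D(\xi)=1$. Then

$$
D(\xi+z)=\sum_{j=1}^n\pi_j\exp\left\{\frac{z(y_j-\xi)-z^2/2}{\sigma^2}\right\},\qquad
\pi_j=\frac{g(y_j-\xi)}{n\hat\psi_m(y_j)},
$$

where $\sum_j\pi_j=1$ and $|y_j-\xi|\le M$. Put $F(z)=D(\xi+z)-1$. Since $D(\xi+4M)\le e^{-4M^2/\sigma^2}\le e^{-4}$, we have $|F(4M)|\ge1/2$. On the circle $|z-4M|=10M$ we have $|z|\le14M$, and hence $|F(z)|\le2e^{112M^2/\sigma^2}$.

The zeros to be counted satisfy $|z|\le1$, so they lie in the disc $|z-4M|\le5M$. Jensen's formula bounds their number by

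$$
\frac{\log4+112M^2/\sigma^2}{\log 2}\le\frac{164M^2}{\sigma^2}.
$$

This proves the bound on $|S|$.

*The norm of $\hat f_m$.* The beta density $\beta_{mi}$ has variance at most $1/(4m)$. By Chebyshev's inequality, it gives mass at least $3/4$ to an interval of length $2/\sqrt m$. The Cauchy–Schwarz inequality then gives $\|\beta_{mi}\|_2^2\ge9\sqrt m/32$. Dropping nonnegative cross terms, we get

$$
\|\hat f_m\|_2^2\ge\sum_{i\in S}\hat p_i^2\|\beta_{mi}\|_2^2\ge\frac{9\sqrt m}{32|S|},
$$

which proves (2).

Finally, $M^2=O(\log n)$ almost surely, by the normal tail bound and the Borel–Cantelli lemma. If $m/(\log n)^2\to\infty$, then $\|\hat f_m-f\|_2\ge\|\hat f_m\|_2-\|f\|_2\to\infty$ almost surely. Fatou's lemma gives the statement about the expectation. ∎

### Proof of Theorem 2

Let $\mathcal D$ be the set of densities in $C^k[0,1]$ with positive minimum. It is an open subset of a closed affine subspace of $C^k[0,1]$, and hence a Baire space. For $f,h\in\mathcal D$ and any event $A$ determined by $n$ observations,

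$$
|\mathrm P_f(A)-\mathrm P_h(A)|\le n\|(f-h)*g\|_1 . \tag{6}
$$

If the theorem fails, then $\mathcal D$ is the union of the sets

$$
\mathcal D_L=\{f\in\mathcal D:\ \mathrm P_f(\|\tilde f_n-f\|_2\le Ln^{-a})\ge2/3\text{ for all }n\ge L\},\qquad L=1,2,\dots .
$$

Each is closed in $\mathcal D$, by (6), the triangle inequality and the right continuity of distribution functions. So some $\mathcal D_L$ has an interior point $f$.

Take a nonzero $\varphi\in C_c^\infty(0,1)$ and an integer $b>(k+2)/a$. Put $\delta=n^{-1/b}$ and $v_n(x)=\delta^{k+1}\varphi^{(b)}(x/\delta)$. Then $\int v_n=0$ and $\|v_n\|_{C^k}\to0$, so $f+v_n\in\mathcal D_L$ for large $n$. Rescaling, and moving the $b$ derivatives onto $g$, gives

$$
n^a\|v_n\|_2=n^a\delta^{k+3/2}\|\varphi^{(b)}\|_2\to\infty,\qquad
n\|v_n*g\|_1\le\delta^{k+2}\|\varphi\|_1\|g^{(b)}\|_1\to0 .
$$

By the first limit, the closed $L^2$-balls of radius $Ln^{-a}$ about $f$ and $f+v_n$ are eventually disjoint. By the second limit and (6), each contains $\tilde f_n$ with $\mathrm P_f$-probability at least $2/3-o(1)$. This is impossible. ∎

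### Proof of Theorem 3

We need three lemmas. Throughout, $n\ge2$, $1\le m\le n$ and

$$
d=\lceil\sqrt{10\,m\log n}\,\rceil,
$$

so that $2\le d\le2n$. Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$ on $[0,1]$. Write $f^*=f_m(\cdot\,;p^*)$, $s=f^**g$ and $\chi^2=\chi^2(f^*\|f)$. We may assume that $\chi^2<\infty$. In the lemmas, $C$ denotes constants depending only on $g$ and $\nu$.

**Lemma 1.** *Every $f_m(\cdot\,;p)$, $p\in\mathbb S_m$, is uniformly within $1/n$ of a member of $\mathcal P_d$. Moreover, there is a finite set $\mathcal B$ of nonnegative functions on $[0,1]$, each with integral at most $1+4/n$, such that $\log|\mathcal B|\le Cd\log n$ and every $p\in\mathbb S_m$ has some $b\in\mathcal B$ with*

$$
f_m(\cdot\,;p)\le b\le f_m(\cdot\,;p)+4/n . \tag{7}
$$

*Proof.* The function $G(\theta)=f_m\{\cos^2(\theta/2);p\}=\sum_{|j|\le m}c_je^{\mathrm ij\theta}$ is a real, even trigonometric polynomial. For $z=\theta+\mathrm i\tau$ we have $|\cos(z/2)|^2+|\sin(z/2)|^2=\cosh\tau$. Since $0\le p_i\le1$, the binomial theorem gives

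$$
|G(\theta+\mathrm i\tau)|\le(m+1)\cosh^m\tau\le(m+1)e^{m\tau^2/2}.
$$

The $j$th Fourier coefficient of $G(\cdot+\mathrm i\tau)$ is $c_je^{-j\tau}$. Taking $\tau=-j/m$ yields

$$
|c_j|\le(m+1)e^{-j^2/(2m)} .
$$

In terms of the Chebyshev polynomials $T_j(\cos\theta)=\cos j\theta$, we have $f_m(x;p)=c_0+2\sum_{j=1}^mc_jT_j(2x-1)$. Deleting the terms with $j>d$ changes this by at most $2m(m+1)n^{-5}\le1/n$. This proves the first assertion.

Round each remaining coefficient toward zero to a multiple of $1/\{n(d+1)\}$. This changes the polynomial by at most a further $1/n$. Adding the constant $2/n$ then gives a function $b$ satisfying (7). Let $\mathcal B$ be the set of functions so obtained. It has at most $\{4n(m+1)(d+1)+1\}^{d+1}$ members. ∎

**Lemma 2.** *If $g$ is bounded, then with probability at least $1-n^{-3}$,*

$$
\|\hat\psi_m-s\|_2^2\le C\left(\chi^2+\frac{d\log n}{n}\right).
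$$

*Proof.* For $b\in\mathcal B$, put

$$
q=b*g,\qquad u=\frac{q-s}{q+s}\in[-1,1],\qquad \Delta_b=\int u^2(q+s),
$$

with $u=0$ where $q+s=0$. The identity $2us=(q-s)-u^2(q+s)$ gives

$$
\int us\le\frac2n-\frac{\Delta_b}2 .
$$

Next let $v=\sqrt\psi-\sqrt s$. Then

$$
u(\psi-s)=2u\sqrt s\,v+uv^2\le\tfrac14u^2s+5v^2 .
$$

By the Cauchy–Schwarz inequality, $\sqrt{\psi s}\ge\sqrt{ff^*}*g$, and so $\int v^2\le\int(\sqrt f-\sqrt{f^*})^2\le\chi^2$. Adding the two bounds gives $\int u\psi\le2/n+5\chi^2-\Delta_b/4$. Markov's inequality now yields

$$
\mathrm P\Big[\prod_{j=1}^n\{1+u(y_j)\}\ge1\Big]\le\Big(1+\int u\psi\Big)^n\le\exp\left(2+5n\chi^2-\frac{n\Delta_b}4\right).
$$

By a union bound, with probability at least $1-n^{-3}$, every $b\in\mathcal B$ whose product is at least one satisfies

$$
\Delta_b\le20\chi^2+\frac4n\,(2+\log|\mathcal B|+3\log n). \tag{8}
$$

Take the $b$ that satisfies (7) for $\hat p$. Then $q\ge\hat\psi_m$. Since $(\hat p+p^*)/2\in\mathbb S_m$,

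$$
\prod_j\{1+u(y_j)\}=\prod_j\frac{2q(y_j)}{q(y_j)+s(y_j)}\ge\prod_j\frac{2\hat\psi_m(y_j)}{\hat\psi_m(y_j)+s(y_j)}=e^{\ell(\hat p)-\ell\{(\hat p+p^*)/2\}}\ge1 .
$$

So (8) applies to this $b$. The lemma follows from the two bounds

$$
\|q-s\|_2^2\le\|q+s\|_\infty\Delta_b\le4\|g\|_\infty\Delta_b,\qquad
\|q-\hat\psi_m\|_2\le\|b-\hat f_m\|_2\le4/n .\qquad∎
$$

The last lemma uses the $L^2$ form of Markov's inequality for polynomials (Hille, Szegő and Tamarkin (1937)): there is an absolute constant $A$ such that

$$
\|r'\|_{L^2[0,1]}\le Ad^2\|r\|_{L^2[0,1]},\qquad r\in\mathcal P_d . \tag{9}
$$

**Lemma 3.** *Let $\Pi_d$ be the orthogonal projection of $L^2[0,1]$ onto $\mathcal P_d$. Under (G), every $h\in L^2[0,1]$ satisfies $\|\Pi_dh\|_2\le Cd^{2\nu}\|h*g\|_2$.*

*Proof.* Write $\|w\|_{(a)}^2=(2\pi)^{-1}\int(1+t^2)^a|\mathcal Fw(t)|^2dt$, so that $|\int hw|\le\|h\|_{(-\nu)}\|w\|_{(\nu)}$. We first show that

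$$
\|h\|_{(-\nu)}\le C\|h*g\|_2,\qquad h\in L^2[0,1]. \tag{10}
$$

If $\mathcal Fg$ has no real zeros, as for Laplace errors, this is immediate from (G) and Plancherel's theorem.

In general, suppose that $h_l\in L^2[0,1]$ satisfy $\|h_l\|_{(-\nu)}=1$ and $\|h_l*g\|_2\to0$. By (G), the contribution of $|t|\ge T$ to $\|h_l\|_{(-\nu)}^2$ tends to zero. Fix $w\in C_c^\infty(\mathbb R)$ equal to one on $[0,1]$. The entire functions $\mathcal Fh_l$ satisfy $|\mathcal Fh_l(z)|\le\|we^{\mathrm iz\cdot}\|_{(\nu)}$, and the right side is locally bounded in $z$. By Montel's theorem, a subsequence converges locally uniformly. Its limit vanishes on $(T,\infty)$, and hence everywhere. Along this subsequence the contribution of $|t|<T$ also tends to zero. This contradiction proves (10).

Now let $r\in\mathcal P_d$ have unit norm in $L^2[0,1]$, and regard it as a polynomial on $\mathbb R$. For $|a|\le d^{-2}$ and $j\ge0$, Taylor's formula and (9) give

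$$
\|r^{(j)}(\cdot+a)\|_{L^2[0,1]}\le\sum_{l\ge0}\frac{|a|^l}{l!}(Ad^2)^{j+l}\le e^A(Ad^2)^j .
$$

Taking $a=\pm d^{-2}$ shows that the $L^2$-norm of $r^{(j)}$ on $J=[-d^{-2},1+d^{-2}]$ is at most $2e^A(Ad^2)^j$.

Choose a smooth cutoff $w_d$ supported in $J$, equal to one on $[0,1]$, with $\|w_d^{(j)}\|_\infty\le C_jd^{2j}$. By Leibniz's rule, $R=rw_d$ satisfies $\|R^{(j)}\|_2\le C_j'd^{2j}$. For $j=\lceil\nu\rceil$ we have $(1+t^2)^\nu\le Cd^{4\nu}\{1+(t/d^2)^{2j}\}$, and therefore $\|R\|_{(\nu)}\le Cd^{2\nu}$. By (10),

$$
\Big|\int_0^1hr\Big|=\Big|\int hR\Big|\le Cd^{2\nu}\|h*g\|_2 .
$$

The supremum of the left side over such $r$ is $\|\Pi_dh\|_2$. ∎

*Completion of the proof of Theorem 3.* Let $h=\hat f_m-f^*$. Lemma 1 gives $\|h-\Pi_dh\|_2\le2/n$. By Lemmas 3 and 2, with probability at least $1-n^{-3}$,

$$
\|h\|_2^2\le Cd^{4\nu}\|\hat\psi_m-s\|_2^2+\frac4{n^2}\le Cd^{4\nu}\left(\chi^2+\frac{d\log n}n\right).
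$$

Since $\|f^*-f\|_2^2\le\|f\|_\infty\chi^2$ and $d\le C\sqrt{m\log n}$, this proves (3). ∎

### Proof of Corollary 1

We first check that (A.1) with $k>4$ forces $f$ to be bounded. Let $f_m^*=f_m\{\cdot\,;p^*(m)\}$. The Cauchy–Schwarz inequality gives $\|f_m^*-f\|_1=O(m^{-k/2})$.

A polynomial $r$ of degree at most $m$ on $[0,1]$ satisfies Markov's classical inequality $\|r'\|_\infty\le2m^2\|r\|_\infty$. Hence $|r|\ge\|r\|_\infty/2$ on an interval of length $1/(4m^2)$, and so $\|r\|_\infty\le8m^2\|r\|_1$. It follows that $\|f_{2m}^*-f_m^*\|_\infty=O(m^{2-k/2})$, which is summable over powers of two. Thus $f$ agrees almost everywhere with a uniform limit of polynomials, and is bounded.

For $m\asymp n^{1/k}$, the $\chi^2$ term in (3) is $O(1/n)$, so the right side of (3) has the order stated in (4). The almost sure assertion follows from the Borel–Cantelli lemma.

For the mean, note that $\|\hat f_m\|_2^2\le\|\hat f_m\|_\infty\le m+1$ for every sample. The exceptional event in Theorem 3 therefore contributes only $O(mn^{-3})$ to the expectation. ∎
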